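# BAYESIAN ESTIMATION OF AN UNBOUNDED NUMBER OF CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the posterior distribution of the number $k_0$ of change points among $n$ independent observations, with a uniform prior on the locations and with $k_0$ allowed to grow. The model is a smooth $d$-parameter family satisfying testing and exponential moment conditions, and the jumps are bounded away from zero. A fixed positive prior on the number of changes is consistent for all configurations whose spacing divided by $\log n$ diverges if and only if its successive ratios lie between $(k+2)^{-C}$ and $C/(k+1)$ for some $C$. For $d=1$ and spacing at least a large multiple of $\log n$, the uniform prior on $\{0,\dots,R\}$ gives a consistent posterior for all $k_0\le R$ if and only if $R=o((n/\log n)^{1/3})$. At that order, with segments of comparable length, the posterior number of spurious changes has an explicit Poisson limit. Under the same spacing, the posterior mode of the locations given $k_0$ misses each change point by $O_p(1)$. For fixed $k_0$ and fixed levels this needs no exponential moment, and it answers a question of Lee (1998).

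*Key words and phrases:* Change points, Poisson limit, posterior consistency, posterior mode.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ have independent components with

$$x_t\sim f(\cdot;\theta_i)\quad\text{for }t\in S_i=(\tau_{i-1},\tau_i],\qquad i=1,\dots,k_0+1. \tag{1.1}$$

Here $0=\tau_0<\dots<\tau_{k_0+1}=n$, and $\{f(\cdot;\theta):\theta\in\Theta\subset\mathbb R^d\}$ is a jointly measurable family of densities. We call $S_i$ a segment, $L_i=|S_i|$ its length and $\theta_i$ its level, and write $J^0=(\tau_1,\dots,\tau_{k_0})$.

The prior $\Pi$ draws a number $k$, then $k$ locations uniformly, then $k+1$ independent levels. Let $\hat k$ be a mode of $\Pi(k\mid X)$, and let $\hat J^{(k)}$ be a posterior mode of the locations given $k$.

Lee (1998) treats $d=1$, fixed levels, and a fixed $k_0$ below a known bound. That paper proves that $\hat k$ is consistent and that $\|\hat J^{(k_0)}-J^0\|=O_p(\log n)$ when $\min_iL_i/\log n\to\infty$, and it asks whether the error is $O_p(1)$. Its stated aim is to find a large class of consistent priors.

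We remove the bound on $k_0$ and determine which priors on $k$ remain consistent. All results require jumps bounded away from zero and the regularity conditions of Section 2.

- Theorem 1 gives a sufficient condition for consistency when $L_i\ge C_0\log n$, and an $O_p(1)$ error for each location. It contains Lee's theorem and answers the question above.
- Theorem 2 shows that the quantity in this condition has the right order when there are polynomially many segments of comparable length.
- Theorem 3 characterizes the fixed priors that are consistent whenever $\min_iL_i/\log n\to\infty$, a condition that allows any $k_0=o(n/\log n)$. The Poisson prior, used by Green (1995), qualifies. Geometric and power-law priors do not.
- Theorem 4 finds how fast the bound $R$ may grow when $k$ is uniform on $\{0,\dots,R\}$, as in Lee's simulations. For $d=1$ and segments of comparable length, it also gives the limiting posterior at the critical order.

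For a fixed number of changes, Bayesian consistency has since been proved by Lian (2010), Du, Kao and Kou (2016) and Guha and Datta (2021). He and Severini (2010) obtain bounded location errors for maximum likelihood. For normal means, Martin and Shen (2017) and Cappello, Madrid Padilla and Palacios (2023) allow a growing number of changes by using priors tuned to $n$. Konrad, Vashold and Crespo Cuaresma (2026) use the non-local priors of Johnson and Rossell (2010), because ordinary Bayes factors reject a spurious change slowly.

Among non-Bayesian methods, Frick, Munk and Sieling (2014) allow growing $k_0$ in one-parameter exponential families. Wang, Yu and Rinaldo (2020) show that spacing of order $\log n$ is needed in general to locate changes in a normal mean. For sub-Gaussian mean changes, Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) attain the localization orders of Theorem 1(b) and prove them optimal under normality.

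Those orders are therefore known for other estimators, and those papers also allow shrinking jumps, which we do not. Here the orders are obtained for the ordinary Bayes procedure in multiparameter families that need not be exponential. We know of no earlier counterpart of Theorems 2–4.

We take from Lee the use of integrated likelihood ratios with mean one, and the matching of a fitted point to each true one. The use of tests follows Schwartz (1965), and Lemma 2 adapts van der Vaart (1998, Lemma 10.3). Conditions on successive prior ratios appear in Castillo, Schmidt-Hieber and van der Vaart (2015). A global comparison with $J^0$ would lose a factor exponential in $k_0$, so we alter configurations locally, in the manner of Peierls (1936). The main new estimate is Lemma 5, which bounds the posterior probability of isolated extra points without losing a logarithm.

Section 2 lists the assumptions and notation. Section 3 proves consistency, and Section 4 gives the necessary conditions. The longer proofs are in the appendices.

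## 2. Assumptions and Notations

### 2.1. Assumptions

The family, a set $\Theta_0\subset\Theta$ and a number $\kappa>0$ are fixed. The true number, locations and levels may depend on $n$. Write $s_\theta=\nabla_\theta\log f(\cdot;\theta)$ and $\mathcal I(\theta)=E_\theta s_\theta s_\theta^T$.

**(A1)** For all $i$, $\theta_i\in\Theta_0$, $|\theta_{i+1}-\theta_i|\ge\kappa$ and $L_i\ge C_0\log n$. The constant $C_0$ is chosen in Section 2.2.

**(A2)** For some $\delta_0>0$, the closed $\delta_0$-balls about the points of $\Theta_0$ lie in $\Theta$. On these balls $f(x;\cdot)$ is positive and three times continuously differentiable. The first three derivatives of $\log f(x;\cdot)$ are bounded there in norm by a measurable $G(x)\ge1$.

**(A3)** For some $t>0$, $\sup_{\theta\in\Theta_0}E_\theta e^{tG}<\infty$. The eigenvalues of $\mathcal I(\theta)$ are bounded away from zero on $\Theta_0$.

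**(A4)** For each $\delta>0$ there is an $m$ such that every $\theta\in\Theta_0$ can be tested against $\{u:|u-\theta|\ge\delta\}$ from $m$ observations, by a nonrandomized test with both error probabilities at most $1/4$.

In Theorem 1, (A3) may be replaced by the following.

**(A3′)** The set $\Theta_0$ is finite and $k_0$ is bounded. For $\theta\in\Theta_0$, $E_\theta G<\infty$ and $P_\theta(y^Ts_\theta\ne0)>0$ for all $y\neq0$.

The prior satisfies two conditions.

**(B1)** $\Pi(k)>0$ exactly for $0\le k\le R$, where $k_0\le R\le n-1$. Both $\Pi(k)$ and $R$ may depend on $n$. Given $k$, all $\binom{n-1}{k}$ sets of locations are equally likely.

**(B2)** The levels are independent with a fixed law $\nu$. Its density $\nu'$ is uniformly continuous, and bounded away from $0$ and $\infty$, on the union of the balls in (A2).

**Remark 1.** Lee's setting satisfies (A1) for large $n$, (A2), (A3′), (A4), (B1) and (B2). Here the positive information in that paper is read as the variance of the score, as it is in the proof of its Lemma 3. For (A4), reject when the supremum of the likelihood ratio over $|u-\theta|\ge\delta$ exceeds $1/4$. The first error tends to zero by display (A.3) of that paper, and the second is at most $1/4$.

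**Remark 2.** Conditions (A2)–(A4) hold for a minimal exponential family when $\Theta_0$ is a compact subset of the interior of the natural parameter space. Take $G=C(1+|T|)$, with $T$ the sufficient statistic, and use the test of Remark 1 together with concavity of the log likelihood. They also hold for the Cauchy and logistic location families, where $G$ is constant and the sample median gives the test.

### 2.2. Notation

Fix $B\ge2$ and $\eta\in(0,1]$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the true configuration, and $n$ is always large.

(1) Put $g(\ell)=\min(1,\log n/\ell)^{d/2}$ and $\varphi(L)=\sum_{1\le\ell\le L}g(\ell)$. Then $\varphi(L)\le2\sqrt{L\log n}$. For $\sqrt n\le L\le n$,

$$\varphi(L)\asymp\sqrt{L\log n}\ \ (d=1),\qquad \varphi(L)\asymp\log^2n\ \ (d=2),\qquad \varphi(L)\asymp\log n\ \ (d\ge3). \tag{2.1}$$

(2) Put $w_k=\Pi(k)/\binom{n-1}{k}$. The prior odds of one more point at a given place are

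$$\rho_k=\frac{w_{k+1}}{w_k}=\frac{(k+1)\,\Pi(k+1)}{(n-1-k)\,\Pi(k)}.$$

(3) Let $\theta(t)$ be the true level at $t$. For a set of indices $I$ and $U\subset\Theta$, put

$$\Lambda_I(u)=\prod_{t\in I}\frac{f(x_t;u)}{f(x_t;\theta(t))},\qquad M_I(U)=\int_U\Lambda_I\,d\nu .$$

Thus $EM_I(U)=\nu(U)$. A set $J$ of locations cuts $(0,n]$ into *blocks*. A *configuration* consists of $J$ and one level for each block. The posterior probability of $J$ is proportional to

$$W(J)=w_{|J|}\prod_{\text{blocks }I}M_I(\Theta).$$

For a set $\mathcal E$ of configurations, $W(J;\mathcal E)$ is the same integral restricted to $\mathcal E$, and $W(\mathcal E)=\sum_JW(J;\mathcal E)$. We write $W_k=\sum_{|J|=k}W(J)$.

(4) We first choose a small $\delta<\min(1,\delta_0,\kappa/2)$, depending only on the family, $\Theta_0$ and $\kappa$. Let $N_i$ be the closed $\delta$-ball about $\theta_i$. Next, $K\ge1$ is chosen as in the proof of Lemma 3, and $h=\lceil K\delta^{-2}\log n\rceil$. Let $\Omega$ be the event that, for all segments and change points,

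$$\sum_{t\in S_i}G(x_t)\le C_1L_i,\qquad \sum_{\tau_i-h<t\le\tau_i+h}G(x_t)\le C_1h .$$

There is a $C_1$, free of $K$ and $C_0$, such that $P(\Omega)\to1$. This follows from Chernoff's bound under (A3) and from the law of large numbers under (A3′). Finally, with $\varepsilon_0=\sqrt{3K/C_0}$, we take $C_0$ so large that

$$L_i\ge12h,\qquad\varepsilon_0\le\delta,\qquad e^{2\varepsilon_0C_1h}\le n^{\eta/2}. \tag{2.2}$$

(5) Put
$$U_I=\{u:\ |I\cap S_i|\min(1,|u-\theta_i|)^2\le K\log n\text{ for all }i\}.$$
Let $\mathcal G$ be the set of configurations in which every block $I$ has its level in $U_I$.

(6) The midpoints of the segments cut $[0,n]$ into *cells* $0,\dots,k_0+1$, closed on the right, with $\tau_i$ in cell $i$. A cell is *clean* if it contains exactly one point of $\bar J=J\cup\{0,n\}$. A *run* is a maximal string of consecutive cells that each contain at least two points of $\bar J$. Its *excess* is its number of points minus its number of cells.

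(7) For $1\le i\le k_0$, a configuration is *regular at $i$ with point $a$* if cell $i$ is clean, its point $a$ satisfies $|a-\tau_i|\le h$, and the levels to the left and right of $a$ lie in $N_i$ and $N_{i+1}$. Let $\mathcal R$ be the set of configurations with $|J|=k_0$ that are regular at every such $i$.

(8) For $t\in(\tau_i-h,\tau_i+h]$, let $\tilde\theta(t)$ be the true level on the other side of $\tau_i$. Put

$$\xi_t=\left\{\frac{f(x_t;\tilde\theta(t))}{f(x_t;\theta(t))}\right\}^{1/2}e^{\delta G(x_t)},\qquad \xi(H)=\prod_{t\in H}\xi_t,\qquad \langle a,\tau\rangle=(a\wedge\tau,a\vee\tau].$$

## 3. Consistency

**Theorem 1.** *Assume (A1), (A2), (A4), (B1), (B2), and either (A3) or (A3′).*

*(a) Suppose that a sequence $\rho=\rho(n)\ge n^{-B}$ satisfies*

$$n^{-B}\le\rho_k\le\rho\ \ (k<R),\qquad \rho\,\varphi(n)\le n^{-\eta}, \tag{3.1}$$

*and that $\lambda_n=\rho\sum_{i}\varphi(L_i)\to0$. Then $\Pi(k_0\mid X)\to1$ in probability, and so $P(\hat k=k_0)\to1$.*

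*(b) Whatever the prior on $k$, we have $\hat J_i^{(k_0)}-\tau_i=O_p(1)$ uniformly in $i$, and*

$$\|\hat J^{(k_0)}-J^0\|=O_p(\sqrt{k_0}),\qquad\max_i|\hat J_i^{(k_0)}-\tau_i|=O_p(\log(k_0+1)).$$

In Lee's setting $\rho_k\asymp1/n$ and $k_0$ is fixed. Part (a) then applies with $B=2$ and $\eta=1/3$, and part (b) gives $\|\hat J^{(k_0)}-J^0\|=O_p(1)$.

To prove the theorem, extend the weights by setting $\rho_k=n^{-B}$ for $R\le k\le n-2$. The original posterior is the extended one conditioned on $k\le R$, so it suffices to prove (a) for the extended one. We therefore assume in Lemmas 3–5 that (3.1) holds with $R=n-1$.

Three elementary facts will be used repeatedly.

**(F1)** In $\mathcal G$, a block with at least $h$ indices in $S_i$ has its level in $N_i$. Since $N_i\cap N_{i+1}=\emptyset$, some point of $\bar J$ is at distance less than $h$ from each $\tau_i$, and no block meets more than three segments.

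If cell $i$ is clean and $1\le i\le k_0$, the two blocks adjoining its point contain at least a third of $S_i$ and of $S_{i+1}$, respectively. Their levels are then within $\varepsilon_0$ of $\theta_i$ and $\theta_{i+1}$, so the configuration is regular at $i$. Hence a configuration in $\mathcal G$ with no run lies in $\mathcal R$.

**(F2)** Suppose that a configuration is regular at $i$ with point $a$. By (A2), its likelihood is at most $\xi(\langle a,\tau_i\rangle)^2$ times the likelihood obtained by moving $a$ to $\tau_i$ and keeping all levels.

**(F3)** By (A4), the affinity $\int\{f(\cdot;\theta)f(\cdot;\theta')\}^{1/2}$ is at most some $\gamma_0<1$ for all $\theta,\theta'\in\Theta_0$ with $|\theta-\theta'|\ge\kappa$. Under (A3), the Cauchy–Schwarz inequality gives, for small $\delta$,

$$E[\xi_te^{2\delta G(x_t)}]\le\gamma_0+\{E(e^{3\delta G(x_t)}-1)^2\}^{1/2}\le\gamma<1. \tag{3.2}$$

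Under (A3′), Jensen's inequality gives $E\log\xi_t\le\log\gamma_0+\delta EG(x_t)<0$ for small $\delta$.

The following five lemmas are proved in Appendix A. Put $\psi(z)=(1+|z|)^{-d-1}$ and $Z_i(I)=L_i^{-1/2}\sum_{t\in I}s_{\theta_i}(x_t)$.

**Lemma 1.** *(a) On $\Omega$, for every set of indices $I\subset(\tau_{i-1}-h,\tau_i+h]$,*
$$M_I(N_i)\ge cL_i^{-d/2}\Lambda_I(\theta_i)/\psi(Z_i(I)).$$

*(b) Under (A3), if $I\subset S_i$ and $|I|\ge L_i/3$, then*
$$\sup_zE[M_I(N_i)\,\psi(Z_i(I)+z)]\le CL_i^{-d/2}.$$

**Lemma 2.** *There is a $c_0>0$ such that, for $\theta\in\Theta_0$, $\ell\ge1$ and $0<\varepsilon\le1$, some test of $\theta$ against $\{|u-\theta|\ge\varepsilon\}$ from $\ell$ observations has both error probabilities at most $Ce^{-c_0\ell\varepsilon^2}$.*

Call a set $\mathcal E$ *negligible* if there are variables $Y_n=o_p(1)$ such that

$$W(\mathcal E)\le Y_n\sum_JW(J)\qquad\text{and}\qquad \max_JW(J;\mathcal E)\le Y_n\max_JW(J).$$

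The second inequality is needed because the mode may carry very little posterior mass when $k_0$ is large.

**Lemma 3.** *The complement of $\mathcal G$ is negligible.*

**Lemma 4.** *If $\lambda_n=O(1)$, the configurations in $\mathcal G$ with a run that has excess at least two, or that contains one of the cells $0,1,k_0,k_0+1$, form a negligible set. If $\lambda_n=O(n^{-\eta})$, so do the configurations in $\mathcal G$ with any run.*

**Lemma 5.** *Assume (A3). Let $\mathcal E(\ell_0)$ be the set of configurations in $\mathcal G$ in which some cell $i$, with $2\le i\le k_0-1$, is a run of excess one whose two points are at most $\ell_0$ apart. Then*
$$E[1_\Omega\,\Pi(\mathcal E(\ell_0)\mid X)]\le C\rho\sum_i\varphi(L_i\wedge\ell_0).$$

**Proof of Theorem 1.** (a) Under (A3), fact (F1) and Lemmas 3–5, with $\ell_0=n$, give $\Pi(\mathcal R\mid X)\to1$ in probability. Under (A3′) we have $\lambda_n\le(k_0+1)n^{-\eta}$, so Lemmas 3 and 4 suffice.

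(b) The posterior given $k=k_0$ does not depend on the weights. We may therefore take $\rho_k=\rho=n^{-2}$ for all $k$. Then $\lambda_n\le1/n$, and Lemmas 3 and 4 show that the complement of $\mathcal R$ is negligible. In particular, for every prior on $k$,

$$W(\mathcal R)/W_{k_0}\to1\quad\text{in probability}. \tag{3.3}$$

Let $Y_n$ be the variable attached to this negligible set. On $\{Y_n<1/2\}$, every maximizer $J^*$ of $W$ satisfies $W(J^*;\mathcal R)\ge W(J^*)/2$, and so has $k_0$ points. Thus $\hat J^{(k_0)}$ is itself such a maximizer. By (F2) and maximality,

$$\tfrac12W(J^*)\le W(J^*;\mathcal R)\le\xi(\langle J_i^*,\tau_i\rangle)^2\,W(J^*)\quad\text{for all }i. \tag{3.4}$$

Under (A3), Markov's inequality and (3.2) now give
$$P(Y_n<1/2,\ |\hat J_i^{(k_0)}-\tau_i|=r)\le3\gamma^r .$$
Summing over $r$ proves the first assertion. Summing second moments over $i$ proves the second, and a union bound proves the third.

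Under (A3′), $\log\xi(\langle\tau_i\pm r,\tau_i\rangle)$ is a random walk in $r$ with negative drift, and only finitely many step laws occur. The last time such a walk is at least $-\frac12\log2$ is tight. By (3.4), each of the boundedly many errors is $O_p(1)$. ∎

## 4. Necessary Conditions

Throughout this section we assume (A2)–(A4), (B1) and (B2). Theorems 2 and 4(b) are proved in Appendix B.

**Theorem 2.** *Suppose that (A1) holds, $n^\eta\le k_0<R$ and $\max_iL_i\le2\min_iL_i$. Then, with probability tending to one,*
$$\frac{\Pi(k_0+1\mid X)}{\Pi(k_0\mid X)}\ge c\,\rho_{k_0}\sum_i\varphi(L_i).$$

For the necessity statements below we need configurations with many changes. We suppose that $\Theta_0$ contains two points $\theta,\theta'$ with $|\theta-\theta'|\ge\kappa$ and finite Kullback–Leibler divergence in both directions. Our counterexamples alternate between these two levels. They are defined along a subsequence of sample sizes, and $k_0=0$ may be used for the other sizes.

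**Theorem 3.** *Let $p$ be a fixed positive probability mass function on $\{0,1,\dots\}$, and let $\Pi(k)\propto p(k)$ for $k\le n-1$. The following are equivalent.*

*(i) For some $C$ and all $k\geq 0$,*
$$(k+2)^{-C}\le \frac{p(k+1)}{p(k)}\le \frac C{k+1}.$$

*(ii) $\Pi(k_0\mid X)\to1$ in probability for every sequence of true configurations with levels in $\Theta_0$, jumps at least $\kappa$, and $\min_iL_i/\log n\to\infty$.*

*(iii) $P(\hat k=k_0)\to1$ for every such sequence.*

**Proof.** Assume (i). For $k<n/2$ we have $n^{-B}\le\rho_k\le\rho=3C/n$ for a suitable $B$. Hence $\rho\varphi(n)\le n^{-1/3}$, and by the Cauchy–Schwarz inequality

$$\lambda_n\le\frac{6C}n\sum_i\sqrt{L_i\log n}\le6C\sqrt{\frac{(k_0+1)\log n}{n}}\to0 .$$

Theorem 1 therefore applies to the posterior conditioned on $k\le n/2$. For the remaining values of $k$, (i) gives
$$E\sum_{k>n/2}W_k=\Pi(k>n/2)\le\sum_{k>n/2}\frac{C^k}{k!}\le e^{-(n\log n)/3}.$$
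On $\Omega$, Lemma 1(a) gives $W(J^0)\ge p(0)\,n^{-Bk_0-d(k_0+1)}=e^{-o(n)}$. Markov's inequality now proves (ii). Clearly (ii) implies (iii).

Suppose that the upper bound in (i) fails, so that $r_k=(k+1)p(k+1)/p(k)\to\infty$ along a subsequence. Put $\omega=\min(r_k^{1/d},\log k)$. Take $k_0=k$, with all segments of length $L=\lceil\omega\log k\rceil$. Then $\log n\sim\log k$ and $L/\log n\to\infty$. Moreover,
$$\rho_{k_0}\sum_i\varphi(L_i)\ge r_kg(L)\ge cr_k\omega^{-d/2}\to\infty .$$
By Theorem 2 with $\eta=1/2$, (iii) fails.

Suppose that the lower bound fails, so that $p(k+1)/p(k)=k^{-a_k}$ with $a_k\to\infty$ along a subsequence. Put $\omega=\min(\sqrt{a_k},\log k)$. Take $k_0=k+1$, again with segments of length $L=\lceil\omega\log k\rceil$.

From a configuration in $\mathcal R$, delete the first point and give the merged block the second level. The log likelihood falls by at most
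$$\sum_{t\le\tau_2}\Big\{\Big|\log\frac{f(x_t;\theta)}{f(x_t;\theta')}\Big|+2\delta G(x_t)\Big\}=O_p(L).$$
The deleted point has at most $2h+1$ positions, and $\rho_k\le k^{-a_k}$. Therefore
$$W(\mathcal R)\le(2h+1)\,k^{-a_k}e^{O_p(L)}\,W_{k_0-1}=o_p(1)\,W_{k_0-1}.$$
By (3.3), (iii) fails. ∎

For the last theorem, take $B=2$ and $\eta=1/7$, and put

$$R^*=(n/\log n)^{1/3}\ \ (d=1),\qquad R^*=\sqrt n/\log n\ \ (d=2),\qquad R^*=\sqrt{n/\log n}\ \ (d\ge3).$$

**Theorem 4.** *Let $\Pi(k)$ be uniform on $\{0,\dots,R\}$.*

*(a) We have $\Pi(k_0\mid X)\to1$ in probability for every sequence satisfying (A1) and $k_0\le R$ if and only if $R=o(R^*)$. If $R\ge CR^*$ for a large enough $C$, then $P(\hat k=k_0)\to0$ for some such sequence.*

*(b) Let $d=1$ and assume (A1). Suppose that $\max_iL_i\le2\min_iL_i$, $R-k_0\to\infty$, $R=O(k_0)$, and*

$$\frac{2\pi k_0\sqrt{2\log k_0}}{n}\sum_{i=1}^{k_0+1}\nu'(\theta_i)\sqrt{\frac{L_i}{\mathcal I(\theta_i)}}\ \longrightarrow\ \lambda\in(0,\infty). \tag{4.1}$$

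*Then $\Pi(k_0+m\mid X)\to e^{-\lambda}\lambda^m/m!$ in probability for each $m\ge0$. If $\lambda$ is not an integer, then $P(\hat k=k_0+\lfloor\lambda\rfloor)\to1$.*

In the setting of (b), the mode is thus consistent for $\lambda<1$ and inconsistent for $\lambda>1$.

**Proof of (a).** Here $\rho_k=(k+1)/(n-1-k)$. If $R=o(R^*)$, then (3.1) holds with $\rho=2(R+1)/n$. For $d=1$ we have $\lambda_n\le C(R+1)^{3/2}\sqrt{\log n/n}$. For $d\ge2$ we have $\lambda_n\le C(R+1)^2\varphi(n)/n$. Both bounds tend to zero, so Theorem 1 applies.

Conversely, let $R\ge2aR^*$ along a subsequence, for some $a>0$. Take $k_0=\lfloor aR^*\rfloor$ and segments as equal as possible. By Theorem 2 and (2.1), with probability tending to one the posterior odds of $k_0+1$ against $k_0$ are at least $c\min(a^{3/2},a^2)$. This is positive for all $a$, and exceeds one for large $a$. ∎

## Appendix A.

Lemmas 3 and 4 use the following observation. Let $\mathcal E$ be covered by sets $\mathcal E_P$. Suppose that on $\Omega$
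$$W(J;\mathcal E_P)\le Y_P\,W(T_PJ),$$
where each map $T_P$ is injective on the sets $J$ occurring in $\mathcal E_P$. If $\sum_PY_P=o_p(1)$, then $\mathcal E$ is negligible.

**Proof of Lemma 1.** Drop the index $i$.

(a) On $\Omega$ we have $\sum_{t\in I}G(x_t)\le2C_1L$. For $|y|\le1$, Taylor's formula gives
$$\Lambda_I(\theta+y/\sqrt L)\ge\Lambda_I(\theta)\,e^{y^TZ(I)-C_1}.$$
Integrate, using $\nu'\ge c$ and $\int_{|y|\le1}e^{y^Tz}dy\ge ce^{|z|/2}\ge c/\psi(z)$.

(b) For $u\in N$ we have $f(\cdot;u)\le f(\cdot;\theta)e^{\delta G}$. So each moment of $G$ under $P_u$ is uniformly bounded. The function $\mu(u)=E_us_\theta$ satisfies $\mu(\theta)=0$ and
$$D\mu(u)=E_us_\theta s_u^T=\mathcal I(\theta)+O(|u-\theta|).$$
For small $\delta$, the map $\mu$ is therefore uniformly bi-Lipschitz on $N$, and its image contains a ball of fixed radius about $0$.

Under $P_u$, the variable $Z(I)$ has mean $|I|\mu(u)/\sqrt L$. Its centred moment of order $d+1$ is bounded, by the Marcinkiewicz–Zygmund inequality. Since $\psi(y+y')\le\psi(y)(1+|y'|)^{d+1}$, the expectation in (b) equals

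$$\int_NE_u\psi(Z(I)+z)\,d\nu(u)\le C\int_N\psi\big(|I|\mu(u)/\sqrt L+z\big)\,du\le C\big(\sqrt L/|I|\big)^d .$$

The last step is a change of variables, and uses that $\psi$ is integrable. ∎

**Proof of Lemma 2.** Let $T=s_\theta1\{G\le b\}$. Under (A3) or (A3′), we can fix $b$ so that the eigenvalues of $E_\theta Ts_\theta^T$ are bounded away from zero on $\Theta_0$. On $\{G\le b\}$,
$$f(\cdot;u)/f(\cdot;\theta)=1+s_\theta^T(u-\theta)+O(|u-\theta|^2).$$
Hence there is a $\delta_1>0$ such that $|E_uT-E_\theta T|\ge c|u-\theta|$ for $|u-\theta|\le\delta_1$.

Reject if the sample mean of $T$ is further than $c\varepsilon/2$ from $E_\theta T$. Also apply the test of (A4) for $\delta_1$ to $\lfloor\ell/m\rfloor$ disjoint groups, and reject if more than half of these tests reject. Hoeffding's inequality, applied to both parts, gives the bounds. ∎

**Proof of Lemma 3.** Let $I=(a,b]$ have $m$ true change points strictly between $a$ and $b$. Let $\mathcal E_I$ be the set of configurations in which $I$ is a block with level outside $U_I$. Let $T_I$ add those $m$ points to $J$. On $\Omega$, Lemma 1(a) shows that each of the $m+1$ resulting pieces has integrated likelihood ratio at least $n^{-d}$. So we may take
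$$Y_I=n^{Bm+d(m+1)}M_I(U_I^c).$$

For each interval $I'$ inside a segment with $|I'|>K\log n$, apply the test of Lemma 2 to its observations, with $\varepsilon^2=K\log n/|I'|$. Each test has errors at most $Cn^{-c_0K}$. Let $\mathcal A$ be the event that none rejects. Then $P(\mathcal A^c)\le Cn^{2-c_0K}$.

If $u\notin U_I$, then $u$ lies in the alternative of the test on some $I\cap S_i$. Hence $E[1_{\mathcal A}\Lambda_I(u)]\le Cn^{-c_0K}$.

If $m\ge3$, then $I$ contains $\lfloor(m-1)/2\rfloor\ge m/4$ disjoint pairs of adjacent whole segments. Every $u$ is at distance at least $\kappa/2$ from one level of each pair, and so lies in the alternative of the test on that segment. These tests are independent. In all cases, therefore,

$$E[1_{\mathcal A}M_I(U_I^c)]\le(Cn^{-c_0K})^{\max(1,m/4)}.$$

Choose $K$ with $c_0K\ge4(B+2d)+4$. Then $P(\mathcal A)\to1$ and $E[1_{\mathcal A}Y_I]\le Cn^{-4}$. There are at most $n^2$ intervals, so $\sum_IY_I=o_p(1)$. ∎

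**Proof of Lemma 4.** Take a run of excess $m$. Enlarge it by the clean cell on each side, where there is one, to obtain cells $i,\dots,j$. Then $1\le j-i\le m+1$. A pattern $P$ consists of $i$, $j$ and the points of $\bar J$ in these cells. Let $a$ and $b$ be its first and last points, so that $a=0$ if $i=0$ and $b=n$ if $j=k_0+1$. The map $T_P$ replaces the points of $P$ by $\tau_i,\dots,\tau_j$.

If $i\ge1$, then by (F1) the block $(a',a]$ ending at $a$ has a level $u$ within $\varepsilon_0$ of $\theta_i$. On $\Omega$,
$$\Lambda_{(a',a]}(u)\le e^{\varepsilon_0C_1h}\,\Lambda_{(\tau_i,a]}(\theta_i)\,\Lambda_{(a',\tau_i]}(u),$$
where a product over an empty interval is one. The same argument applies at $b$. By Lemma 1(a) and (2.2), we may take

$$Y_P=\rho^mn^{\eta/2}\,\Lambda_{(\tau_i,a]}(\theta_i)\,\Lambda_{(b,\tau_j]}(\theta_{j+1})\prod_{I}M_I(U_I)\prod_{r=i+1}^jCL_r^{d/2},$$

where $I$ ranges over the blocks in $(a,b]$.

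The random factors involve disjoint sets of observations. Each block has at least a third of its indices in one segment, so $\nu(U_I)\le Cg(|I|)$. Hence

$$EY_P\le C^m\rho^mn^{\eta/2}\prod_Ig(|I|)\prod_{r=i+1}^jL_r^{d/2}. \tag{A.1}$$

We sum (A.1) over the patterns with given $i,j,m$. By (F1), we can choose points $a=c_i<\dots<c_j=b$ of the pattern with $|c_r-\tau_r|<h$. There are at most $(2h)^{m+2}$ possible choices. Let $m_r$ be the number of points strictly between $c_{r-1}$ and $c_r$. Then $\sum m_r=m$, and there are at most $4^m$ such vectors.

The longest block in $(c_{r-1},c_r]$ has length at least $L_r/\{2(m_r+1)\}$. Sum over which block is longest, and over the lengths of the other $m_r$ blocks. The factors of (A.1) belonging to $r$ then contribute at most

$$(m_r+1)\{2(m_r+1)\log n\}^{d/2}\varphi(2L_r)^{m_r}.$$

Now $\varphi(2L)\le2\varphi(L)$ and $\prod(m_r+1)\le2^m$. So the sum for given $i,j,m$ is at most

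$$n^{\eta/2}(\log n)^{Cm}\max_{i<r\le j}\{\rho\varphi(L_r)\}^m. \tag{A.2}$$

Each $r$ occurs for at most $(m+1)^2$ pairs $(i,j)$. By (3.1), the total for excess $m$ is therefore at most
$$n^{\eta/2}(\log n)^{Cm}\lambda_nn^{-\eta(m-1)}.$$
Its sum over $m\ge2$ tends to zero if $\lambda_n=O(1)$. Its sum over $m\ge1$ tends to zero if $\lambda_n=O(n^{-\eta})$. Finally, a run of excess one in a specified cell contributes at most $n^{-\eta/2}(\log n)^C$, by (A.2). ∎

**Proof of Lemma 5.** Fix $i$ and write $\tau=\tau_i$. Let $a<b$ be the points in cell $i$, and let $a',b'$ be the points in the clean cells $i-1$ and $i+1$. Put $\ell=b-a$, so that $\ell\le\ell_0\wedge\max(L_i,L_{i+1})$.

By (F1), the configuration is regular at $i-1$ and $i+1$. In particular, $(a',a]$ and $(b,b']$ have their levels in $N_i$ and $N_{i+1}$. The level of $(a,b]$ lies in
$$U'_\ell=\{u:\ \ell\min(1,|u-\theta_i|,|u-\theta_{i+1}|)^2\le2K\log n\},$$
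and $\nu(U'_\ell)\le Cg(\ell)$. One of $a,b$ is at distance less than $h$ from $\tau$. We treat $|a-\tau|<h$; the other case is its mirror image.

*Step 1: comparison with configurations having one point in cell $i$.* Define a set $\mathcal C$ of positions and a set $H_0$ of indices as follows.

- If $a\le\tau\le b$, let $\mathcal C=\{a,\dots,a+(h\wedge\ell)\}$ and $H_0=\emptyset$.
- If $b<\tau$, let $\mathcal C=\{b\}$ and $H_0=(b,\tau]$.
- If $a>\tau$, let $\mathcal C=\{a\}$ and $H_0=(\tau,a]$.

Every $r\in\mathcal C$ is within $h$ of $\tau$. Put $H=\langle a',\tau_{i-1}\rangle\cup H_0\cup\langle b',\tau_{i+1}\rangle$, and

$$F=M_{(a',a]}(N_i)\,M_{(a,b]}(U'_\ell)\,M_{(b,b']}(N_{i+1}),\qquad F'=\sum_{r\in\mathcal C}M_{(a',r]}(N_i)\,M_{(r,b']}(N_{i+1}).$$

Consider the configurations that are regular at $i-1,i,i+1$ with points $a',r,b'$ for some $r\in\mathcal C$. Move $a'$ and $b'$ to their true positions, and in the last two cases move $r$ as well. This map is injective. So by (F2), these configurations have posterior probability at most $\min\{1,\xi(H)^2\}\le\xi(H)$.

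Replacing $a,b$ by $r$ changes nothing outside $(a',b']$. Hence the configurations under study with given $a',a,b,b'$ have posterior probability at most

$$\rho\,\xi(H)\,F/F'. \tag{A.3}$$

*Step 2: removal of the outer blocks.* Put $A=(a',a]\setminus H$ and $A'=(b,b']\setminus H$. These sets lie in $S_i$ and $S_{i+1}$, and each contains at least a third of its segment. Put

$$Q_r=\Lambda_{(a,r]}(\theta_i)\Lambda_{(r,b]}(\theta_{i+1}),\qquad Q=\sum_{r\in\mathcal C}Q_r,$$
$$\psi_r=\psi\big(Z_i(A\cup(a,r])\big)\,\psi\big(Z_{i+1}((r,b]\cup A')\big).$$

An index of $H\cap(a',b']$ has its level in the same ball in $F$ and in $F'$. Cancelling it from the ratio costs a factor of at most $e^{2\delta G(x_t)}$. Apply Lemma 1(a) to what remains of $F'$, and use the Cauchy–Schwarz inequality in the form $(\sum_r Q_r/\psi_r)^{-1}\le Q^{-2}\sum_r Q_r\psi_r$. On $\Omega$ this gives

$$\frac F{F'}\le Ce^{2\delta\sum_{t\in H}G(x_t)}\,\frac{M_{(a,b]}(U'_\ell)}{Q}\sum_{r\in\mathcal C}\frac{Q_r}{Q}\,(L_iL_{i+1})^{d/2}M_A(N_i)M_{A'}(N_{i+1})\,\psi_r .$$

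The sets $H$, $A$, $(a,b]$ and $A'$ are disjoint. Given the observations in $(a,b]$, Lemma 1(b) bounds the expectation of the sum over $r$ by $C$. By (3.2), the expectation of (A.3) on $\Omega$ is therefore at most

$$C\rho\,\gamma^{|H|}\,E\big[M_{(a,b]}(U'_\ell)/Q\big]. \tag{A.4}$$

*Step 3: summation.* The sums of (A.4) over $a'$ and $b'$ are geometric. Now fix $\ell$ and sum over $a$. In the last two cases $Q=1$ and $\gamma^{|H_0|}$ is summable in $a$, so these cases contribute at most $C\rho g(\ell)$.

In the first case, let $q_r$ be the joint density of $\ell$ observations whose first $r$ have level $\theta_i$ and whose others have level $\theta_{i+1}$. The true density on $(a,b]$ is $q_{\tau-a}$, and $0\le\tau-a\le h\wedge\ell$. So for each $u$,

$$\sum_aE\,\frac{\Lambda_{(a,b]}(u)}{Q}=\int\frac{\sum_aq_{\tau-a}(y)}{\sum_{r=0}^{h\wedge\ell}q_r(y)}\prod_{t=1}^\ell f(y_t;u)\,dy\le1 .$$

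This case therefore also contributes at most $C\rho g(\ell)$. Summing over $\ell$ and $i$ proves the lemma. ∎

## Appendix B.

**Proof of Theorem 2.** For $2\le i\le k_0$, let $\mathcal R_i$ be the set of configurations in $\mathcal R$ that have $S_i$ as a block. Put $V_i=\sum_{|a-\tau_i|\le h}\xi(\langle a,\tau_i\rangle)$ for $1\le i\le k_0$. By (F2), $W(\mathcal R)\le V_{i-1}^2V_i^2\,W(\mathcal R_i)$.

In a configuration of $\mathcal R_i$, split $S_i$ into its first $j$ indices $A$ and the remainder $A'$, where $h<j\le L_i/2$. The new point is the only one further than $h$ from every true change point. Different pairs $(i,j)$ thus give different configurations, and

$$\frac{W_{k_0+1}}{W(\mathcal R)}\ge\rho_{k_0}\sum_{i=2}^{k_0}\sum_j\frac{M_A(N_i)\,M_{A'}(N_i)}{V_{i-1}^2V_i^2\,M_{S_i}(N_i)}. \tag{B.1}$$

Fix $i$, write $L=L_i$ and $\theta=\theta_i$, and let $\mu$ be as in the proof of Lemma 1. Let $\varepsilon$ be a small constant. For $|u-\theta|\le\varepsilon$, the equation $j\mu(u)+(L-j)\mu(v)=0$ has a unique solution $v(u)$ in $N_i$, and $|v(u)-\theta|\le Cj|u-\theta|/L$. The set

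$$D_j=\{(u,v):\ |u-\theta|\le\varepsilon\sqrt{\log n/j},\ \ |v-v(u)|\le L^{-1/2}\}$$

lies in $N_i\times N_i$ and has volume $c\,g(j)L^{-d/2}$. Define the event

$$\mathcal A_{j,u,v}=\{V_{i-1}\vee V_i\le C_2,\ \ M_{S_i}(N_i)\le C_2L^{-d/2},\ \ \Lambda_A(u)\Lambda_{A'}(v)\le n^{\eta/2}\}.$$

Let $P_{u,v}$ be the true law, modified to have level $u$ on $A$ and level $v$ on $A'$. We claim that $P_{u,v}(\mathcal A_{j,u,v})\ge1/2$ on $D_j$, if $C_2$ is large and $\varepsilon$ is small. We check the three conditions in turn.

1. By (3.2), $V_{i-1}$ and $V_i$ have mean at most $2/(1-\gamma)$ under $P_{u,v}$. Markov's inequality applies.
2. By the choice of $v(u)$, the variable $Z_i(S_i)$ has bounded mean and variance. The averages over $S_i$ of $G$ and of $\nabla^2\log f(\cdot;\theta)$ have means $O(1)$ and $-\mathcal I(\theta)+O(\delta)$, and variances $O(1/L)$. For small $\delta$, with probability tending to one, the Hessian of $\log\Lambda_{S_i}$ therefore has all eigenvalues below $-cL$ on $N_i$. In that case $M_{S_i}(N_i)\le CL^{-d/2}e^{C|Z_i(S_i)|^2}$.
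3. We have $E_\theta\{f(\cdot;u)/f(\cdot;\theta)\}^2\le1+C|u-\theta|^2$ on $N_i$. So $\Lambda_A(u)\Lambda_{A'}(v)$ has mean at most $Cn^{C\varepsilon^2}\le n^{\eta/4}$ under $P_{u,v}$. Markov's inequality applies again.

This proves the claim. Now put

$$T_i=L_i^{d/2}\sum_j\iint_{D_j}\Lambda_A(u)\Lambda_{A'}(v)\,1_{\mathcal A_{j,u,v}}\,du\,dv,\qquad t_i=L_i^{d/2}\sum_j\operatorname{vol}(D_j).$$

Then $t_i/2\le ET_i\le t_i$ and $T_i\le n^{\eta/2}t_i$. Since $L_i\ge12h$, we have $t_i\asymp\varphi(L_i)$, and these numbers are all comparable.

The variable $T_i$ depends only on the observations in $(\tau_{i-1}-h,\tau_i+h]$. So $T_i$ and $T_{i'}$ are independent when $|i-i'|\ge2$, and
$$\frac{\operatorname{Var}(\sum T_i)}{(E\sum T_i)^2}\le \frac{Cn^{\eta/2}}{k_0}\to0 .$$
The right side of (B.1) is at least $c\rho_{k_0}\sum T_i$. Chebyshev's inequality and (3.3) complete the proof. ∎

**Proof of Theorem 4(b).** Put $L=\min_iL_i$. Condition (4.1) forces $k_0\asymp R^*$. Hence (3.1) holds with $\rho=2(R+1)/n\asymp\rho_{k_0}$, and $\lambda_n=O(1)$. Extend the weights as in Section 3. Since $R-k_0\to\infty$, it suffices to prove the limit for the extended posterior.

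*Step 1: reduction.* Fix $0<\varepsilon<1/4$. Let $\mathcal B_\varepsilon$ be the set of configurations obtained from one in $\mathcal R$ by splitting any number of blocks once each. Here block $i$ may be split at $\tau_{i-1}+j$ with $\varepsilon L_i\le j\le(1-\varepsilon)L_i$, and both new levels must lie in $N_i$.

A configuration in $\mathcal G$ belongs to $\mathcal B_\varepsilon$ if each of its runs has excess one and has its two points more than $3\varepsilon L$ apart. By Lemmas 3–5,

$$\limsup_n E\,\Pi(\mathcal B_\varepsilon^c\mid X)\le \limsup_n C\rho k_0\,\varphi(3\varepsilon L)\le C\sqrt\varepsilon . \tag{B.2}$$

*Step 2: the Bayes factor of a split.* By Bernstein's inequality and a union bound, with probability tending to one every interval $I$ inside a segment $S_i$ has the following property. The sums over $I$ of $s_{\theta_i}$, of $\partial_\theta^2\log f(\cdot;\theta_i)$ and of $G$ are within $C(\sqrt{|I|\log n}+\log n)$ of their means. We work on this event and on $\Omega$.

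A block $I$ occurring in $\mathcal B_\varepsilon$ with level in $N_i$ has $|I|\ge\varepsilon L/2$. Put $\sigma(I)=\sum_{t\in I}s_{\theta_i}(x_t)$. For $|y|\le\delta$,

$$\log\frac{\Lambda_I(\theta_i+y)}{\Lambda_I(\theta_i)}=y\sigma(I)-\tfrac12|I|\,\mathcal I(\theta_i)y^2+O\big(y^2\sqrt{|I|\log n}+|I||y|^3\big).$$

The remainder is $o(1)$ for $|y|\le|I|^{-1/2}\log n$. For larger $|y|$ the whole expression is at most $-c|I|y^2$, because $\delta$ is small. Therefore, uniformly in $i$ and $I$,

$$M_I(N_i)=(1+o(1))\,\Lambda_I(\theta_i)\,\nu'(\theta_i)\sqrt{\frac{2\pi}{|I|\,\mathcal I(\theta_i)}}\ \exp\frac{\sigma(I)^2}{2|I|\,\mathcal I(\theta_i)} .$$

Moving the ends of $I$ to the nearby true change points alters $|I|$ and $\sigma(I)$ by $O(\log n)$, and so alters the exponent by $o(1)$. Let $\sigma_{ij}$ be the sum of the first $j$ scores in $S_i$. Splitting block $i$ at $\tau_{i-1}+j$ then multiplies the integrated likelihood by $(1+o(1))b_{ij}$, uniformly, where

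$$b_{ij}=\nu'(\theta_i)\sqrt{\frac{2\pi L_i}{\mathcal I(\theta_i)\,j(L_i-j)}}\;e^{Z_{ij}^2/2},\qquad Z_{ij}=\frac{\sigma_{ij}-(j/L_i)\,\sigma_{iL_i}}{\sqrt{\mathcal I(\theta_i)\,j(L_i-j)/L_i}} .$$

*Step 3: a law of large numbers.* Put $y_i=\rho_{k_0}\sum_jb_{ij}$. We show that, in probability,

$$\max_iy_i\to0,\qquad\sum_iy_i\to\lambda_\varepsilon=\frac\lambda\pi\int_\varepsilon^{1-\varepsilon}\frac{dt}{\sqrt{t(1-t)}} . \tag{B.3}$$

We use Cramér's moderate deviation theorem in the following form (see Chen, Fang and Shao (2013)). Let $Z=\ell^{-1/2}\sum_{t\le\ell}Y_t$ have variance one, where the $Y_t$ are independent and centred with $Ee^{c|Y_t|}\le C$. Then
$$\frac{P(Z>z)}{1-\Phi(z)}=1+O\Big(\frac{1+z^3}{\sqrt\ell}\Big)\qquad\text{for }0\le z\le\ell^{1/6},$$
with a constant depending only on $c$ and $C$. This applies to $\pm Z_{ij}$. For $z\asymp\sqrt{\log n}$, integration by parts gives, uniformly in $i$ and $j$,

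$$E[e^{Z_{ij}^2/2};\,|Z_{ij}|\le z]=O(1)+\int_0^zte^{t^2/2}P(|Z_{ij}|>t)\,dt\sim\frac{2z}{\sqrt{2\pi}} . \tag{B.4}$$

Fix $0<\zeta<1$ and put $z_\pm=\sqrt{(2\pm\zeta)\log k_0}$. We split the terms of $\sum_i y_i$ into three groups.

- *Terms with $|Z_{ij}|>z_+$.* Take a grid in $j$ of mesh about $L/\log^2n$. On the event of Step 2, each $Z_{ij}$ is within $o(1)$ of its value at a grid point. There are $O(k_0\log^2n)$ grid points in all, and at each of them $P(|Z_{ij}|>z_+-1)\le k_0^{-1-\zeta/3}$. So this group is empty with probability tending to one.
- *Terms with $z_-<|Z_{ij}|\le z_+$.* By (B.4) and (4.1), their sum has mean at most $C\zeta+o(1)$.
- *Terms with $|Z_{ij}|\le z_-$.* By (B.4) and (4.1), the mean of their sum tends to $\lambda_\varepsilon\sqrt{1-\zeta/2}$. Different segments contribute independently, and each contributes at most $C\rho_{k_0}\sqrt L\,k_0^{1-\zeta/2}\le Ck_0^{-\zeta/2}$. So the variance of the sum tends to zero.

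Letting $\zeta\to0$ proves (B.3).

*Step 4: conclusion.* For fixed $m$, we have $\rho_{k_0+r}/\rho_{k_0}\to1$ for all $r<m$. By Step 2 and (B.3), in probability,

$$\frac{W(\mathcal B_\varepsilon\cap\{k=k_0+m\})}{W(\mathcal R)}=(1+o_p(1))\sum_{i_1<\dots<i_m}y_{i_1}\cdots y_{i_m}\ \longrightarrow\ \frac{\lambda_\varepsilon^m}{m!}.$$

On the event of Step 2, the left side is at most $(C\sum_iy_i)^m/m!$ for all $m$ at once, so the limit may be summed over $m$. The posterior law of $k-k_0$ given $\mathcal B_\varepsilon$ therefore converges in total variation, in probability, to the Poisson law with mean $\lambda_\varepsilon$.

Letting $\varepsilon\to0$ and using (B.2) proves the first assertion. The second follows because a Poisson law with nonintegral mean $\lambda$ has the unique mode $\lfloor\lambda\rfloor$. ∎
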